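# A SHORT PROOF OF HARTIGAN'S THEOREM ON LOCALLY UNIFORM PRIORS

Claude

*Autonomous unpublished manuscript*

Let $X_\sigma\mid\boldsymbol\theta\sim N(\boldsymbol\theta,\sigma^2)$, where $\boldsymbol\theta$ is real and its prior may be improper. Hartigan showed that, under sampling from $\theta_0$, the posterior is asymptotically $N(X_\sigma,\sigma^2)$ as $\sigma\to0$ if and only if the prior is locally uniform and tail-bounded at $\theta_0$. We give a short proof, in which one rescaling identity serves for both directions. We also show that a prior that is proper and locally uniform at $\theta_0$ is always tail-bounded there.

*Key words and phrases.* Asymptotic posterior normality, locally uniform priors, weak convergence.

**1. Introduction.** Suppose that $\boldsymbol\theta$ has prior $P$, an arbitrary Borel measure on the real line, and that $X_\sigma\mid\boldsymbol\theta\sim N(\boldsymbol\theta,\sigma^2)$. Write $\phi$ and $\Phi$ for the unit normal density and distribution function. The posterior is proportional to $\phi((X_\sigma-\theta)/\sigma)\,dP(\theta)$. It is *asymptotically* $N(X_\sigma,\sigma^2)$ at $\theta_0$ if, for each $t$,

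$$\mathbb P[(\boldsymbol\theta-X_\sigma)/\sigma\le t\mid X_\sigma]\to\Phi(t)$$

in probability as $\sigma\to0$, with $X_\sigma$ drawn from $N(\theta_0,\sigma^2)$.

A prior density that is continuous and positive at $\theta_0$ is enough for this, provided the posterior is proper for some $\sigma$ [Walker (1969)]. Hartigan (1996) found the exact requirement, which some discrete priors also meet. It has two parts. The prior is *locally uniform* at $\theta_0$ if

$$\lim_{\sigma\to0}\frac{P\{a\sigma<\boldsymbol\theta-\theta_0\le b\sigma\}}{P\{0<\boldsymbol\theta-\theta_0<\sigma\}}=b-a\qquad\text{whenever }a<b,$$

and *tail-bounded* at $\theta_0$ if

$$\lim_{K\to\infty}\limsup_{\sigma\to0}\frac{\int_{|\theta-\theta_0|\ge K\sigma}\phi((\theta-\theta_0)/\sigma)\,dP(\theta)}{P\{|\boldsymbol\theta-\theta_0|\le\sigma\}}=0.$$

(A limit statement about a ratio is understood to include that the denominator is eventually finite and positive. For the posterior, this is to hold with probability tending to 1.)

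Hartigan's proof, the only one known to us, makes three separate estimates: a tail comparison for sufficiency, a partition into short segments to recover local uniformity, and a second tail comparison to recover tail-boundedness. The proof in Section 2 needs none of them. Posterior normality, local uniformity and tail-boundedness all follow by substitution from one limit, for ratios of prior integrals of functions with Gaussian decay. After a change of scale, every such function is a *bounded* function times the likelihood. The limit therefore follows from weak convergence of the posterior at a single value of the standardized observation, and either side of the equivalence supplies such a value.

We keep from Hartigan (1996) the routine truncation and subsequence arguments that supply this value, and the idea of comparing different values of $\sigma$. Rescaling a measure and making it finite with an exponential weight is familiar from the treatment of Laplace transforms and Karamata's Tauberian theorem in Feller [(1971), Sections XIII.1 and XIII.5]. There is also a related equivalence for the heat equation, between parabolic limits of a positive solution and differentiability of its initial measure [Gehring (1960) and Sarkar (2020)]. Sarkar's proof uses dilations of the measure, following Ramey and Ullrich (1988). None of these results is used below.

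Section 3, which is not needed for Hartigan's theorem, shows that for a locally uniform prior, tail-boundedness amounts to the finiteness of one integral.

**2. Asymptotic normality as a ratio limit for the prior.** We use linear functional notation, identify sets with their indicators, and let $\lambda$ be Lebesgue measure. Put

$$P_\sigma f=\int f\Big(\frac{\theta-\theta_0}{\sigma}\Big)\,dP(\theta),\qquad \phi_z(u)=\phi(u-z).$$

Given $X_\sigma=\theta_0+\sigma z$, the posterior distribution $Q_{\sigma,z}$ of $(\boldsymbol\theta-\theta_0)/\sigma$ is

$$Q_{\sigma,z}F=\frac{P_\sigma(F\phi_z)}{P_\sigma\phi_z}.$$

Thus asymptotic normality says that $Q_{\sigma,Z}(-\infty,Z+t]\to\Phi(t)$ in probability for each $t$, where $Z$ is a fixed unit normal variable.

We need one textbook property of weak convergence [Billingsley (1968), Theorem 5.2]. Let $\nu_n$ and $\nu$ be finite measures on the line, with $\nu$ atomless. If the total masses converge, and the distribution functions converge on a dense set, then $\nu_n\to\nu$ weakly, and $\nu_nF\to\nu F$ for every bounded $F$ with finitely many discontinuities.

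A *test function* is a nonnegative function that has finitely many discontinuities and is bounded by $Ce^{-cu^2}$ for some $C,c>0$. Hartigan's theorem is the equivalence of (a) and (b) below.

THEOREM 1. *For any Borel measure $P$ on the real line and any $\theta_0$, the following are equivalent.*

(a) *The posterior is asymptotically $N(X_\sigma,\sigma^2)$ at $\theta_0$.*

(b) *$P$ is locally uniform and tail-bounded at $\theta_0$.*

(c) *$P_\sigma f/P_\sigma g\to\lambda f/\lambda g$ as $\sigma\to0$, for all test functions $f,g$ with $\lambda g>0$.*

PROOF. *First, (c) implies (a) and (b).* It gives

$$\frac{P_\sigma(\phi_z\{u\le z+t\})}{P_\sigma\phi_z}\to\Phi(t),\qquad
\frac{P_\sigma(a,b]}{P_\sigma(0,1)}\to b-a,\qquad
\frac{P_\sigma(\phi\{|u|\ge K\})}{P_\sigma[-1,1]}\to\Phi(-K).$$

The first limit holds for every $z$, so it implies (a). The second is local uniformity, and the third gives tail-boundedness on letting $K\to\infty$.

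*Next, each of (a) and (b) implies:*

$(*)$ Every sequence $\sigma\to0$ has a subsequence along which $Q_{\sigma,z}\to N(z,1)$ weakly, for some fixed $z$.

Under (a), a diagonal argument gives a subsequence along which, almost surely, $Q_{\sigma,Z}$ is eventually defined and $Q_{\sigma,Z}(-\infty,Z+t]\to\Phi(t)$ for all rational $t$. Take for $z$ any value of $Z$ for which this happens.

Under (b), take $z=0$ and let $\mu_\sigma=P_\sigma/P_\sigma(0,1)$. Local uniformity says that $\mu_\sigma\to\lambda$ weakly on each interval $(-K,K]$. Since $\mu_\sigma[-1,1]\le\mu_\sigma(-2,1]\to3$, tail-boundedness gives $\lim_K\limsup_\sigma\mu_\sigma(\phi\{|u|\ge K\})=0$. Truncating to $(-K,K]$ and letting $\sigma\to0$, then $K\to\infty$, we get $\mu_\sigma(\phi\{u\le t\})\to\Phi(t)$ for $-\infty<t\le\infty$. Division by the case $t=\infty$ gives $Q_{\sigma,0}\to N(0,1)$.

*Finally, $(*)$ implies (c).* Given $f$ and $g$, choose $k>0$ so large that $f(ku)$ and $g(ku)$ are $O(e^{-u^2})$. Take a subsequence and a value $z$ from $(*)$, and set

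$$F(u)=\frac{f(ku)}{\phi_z(u)},\qquad G(u)=\frac{g(ku)}{\phi_z(u)}.$$

These functions have finitely many discontinuities, and they are bounded because $(u-z)^2/2\le u^2+z^2$. Hence, along the subsequence,

$$\frac{P_{\sigma/k}f}{P_{\sigma/k}\,g}
=\frac{P_\sigma(F\phi_z)}{P_\sigma(G\phi_z)}
=\frac{Q_{\sigma,z}F}{Q_{\sigma,z}G}
\to\frac{\lambda(F\phi_z)}{\lambda(G\phi_z)}
=\frac{\lambda f}{\lambda g}.$$

The denominators are eventually finite and positive, since $Q_{\sigma,z}G\to\lambda g/k>0$. Neither $k$ nor the limit depends on $z$ or on the subsequence. So the convergence holds as $\sigma\to0$ without restriction, which is (c). □

The proof shows that convergence in probability in (a) forces convergence at every value of $z$. Other test functions give other limits. Under (a) or (b), the choice $f=\phi_z$, $g=\{0<u<1\}$ shows that the marginal density of $X_\sigma$ at $\theta_0+\sigma z$ is asymptotic to $P\{0<\boldsymbol\theta-\theta_0<\sigma\}/\sigma$. This is the first step in the model selection result of Hartigan [(1996), Theorem 6].

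**3. Tail-boundedness of locally uniform priors.** Local uniformity alone does not imply tail-boundedness: the density $\exp(\theta^4)$ is locally uniform everywhere, but never yields a proper posterior. We show that such impropriety is the only obstacle. The argument is a doubling estimate of the kind used for Karamata's theorem [Feller (1971), Section XIII.5].

THEOREM 2. *Let $P$ be locally uniform at $\theta_0$. Then $P$ is tail-bounded at $\theta_0$ if and only if $P_s\phi<\infty$ for some $s>0$.*

PROOF. Necessity follows from Theorem 1(c) with $g=\phi$.

For sufficiency, put $B(\sigma)=P_\sigma[-1,1]$ and $r(\sigma)=P_\sigma\phi/B(\sigma)$. Squeezing closed intervals between half-open ones, we see from local uniformity that $B(2\sigma)/B(\sigma)\to2$. Choose $0<\delta\le s/2$ so that $0<B(2\sigma)\le3B(\sigma)<\infty$ for $\sigma\le\delta$. Since $\phi(u)\le e^{-3K^2/8}\phi(u/2)$ for $|u|\ge K$,

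$$\frac{P_\sigma(\phi\{|u|\ge K\})}{B(\sigma)}\le3e^{-3K^2/8}\,r(2\sigma)\qquad\text{for }\sigma\le\delta.$$

It is therefore enough to show that $r$ is bounded on $(0,2\delta]$.

Take $K=2$ in this inequality. The region $|u|<2$ contributes at most $B(2\sigma)/B(\sigma)\le3$ to $r(\sigma)$, and $3e^{-3/2}<3/4$, so

$$r(\sigma)\le3+\tfrac34\,r(2\sigma)\qquad\text{for }\sigma\le\delta.$$

Let $R=\max\{12,\,P_s\phi/B(\delta)\}$. Then $r\le R$ on $[\delta,2\delta]$, because $P_\sigma\phi$ and $B(\sigma)$ are nondecreasing in $\sigma$. As $3+\frac34R\le R$, induction extends the bound to $[2^{-n}\delta,2^{1-n}\delta]$ for every $n\ge0$. □

For a proper prior, then, the posterior is asymptotically $N(X_\sigma,\sigma^2)$ at $\theta_0$ if and only if the prior is locally uniform at $\theta_0$. In particular, the proper binary fraction priors of Hartigan [(1996), Theorem 2] need no separate tail calculation.
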